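# Majorization-equalization with the β-divergence: two-cycles and acceleration beyond overrelaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization-equalization (ME) algorithm of Févotte and Idier is usually viewed as a multiplicative update overrelaxed by a factor of two. This paper determines its long-run behavior for a fixed positive dictionary and $\beta\in[1,2]$. The iterates approach a two-cycle made of two multiples of a global minimizer. On nondegenerate problems the two multiples differ for almost every initialization, so the algorithm does not converge, although a scalar rescaling recovers the solution. The oscillation accelerates the algorithm. Along the cycle, ME alternates between learning rates $\eta$ and $\eta^\circ$ with $1/\eta+1/\eta^\circ=1$, whose mean exceeds two and can be arbitrarily large. We determine which cycles are stable and how fast they are approached. For dictionaries with nearly collinear columns we prove a global $O(1/i)$ bound which, in the Kullback-Leibler case, improves on the bound for the Richardson-Lucy algorithm by an unbounded factor.

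**Keywords:** nonnegative matrix factorization (NMF), β-divergence, majorization-equalization, overrelaxation, periodic orbits.

## 1 Introduction

Given a data vector $v\in\mathbb R^F$ and a dictionary $W\in\mathbb R^{F\times K}$, both with positive entries, we consider the problem

$$\min_{h\ge0}\ C(h)=\sum_f d_\beta\big(v_f\,|\,[Wh]_f\big),\qquad 1\le\beta\le2. \tag{1}$$

This is the subproblem of NMF in which one factor is held fixed. It includes Poisson regression ($\beta=1$) and nonnegative least squares ($\beta=2$).

The standard multiplicative algorithm for (1) is a majorization-minimization (MM) algorithm: each step minimizes an auxiliary function. Févotte and Idier (2011) proposed to continue past the minimum, coordinate by coordinate, until the auxiliary function returns to its initial value. They showed that this ME step is about twice the MM step near a solution. Two is also the stability limit of overrelaxed multiplicative updates (Salakhutdinov and Roweis, 2003; Badeau et al., 2010). Their experiments use a mixture of ME and MM, which keeps the iterates positive.

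This paper asks what ME does when it is not mixed with MM. For $\beta\in[1,2]$ the auxiliary function is exact along the ray through the current iterate, so ME reflects an error of overall scale without reducing it. Does that error persist, and how does it affect the other components of the error?

We show that it almost always persists, and that it sets the learning rates for all other components. The limit of two concerns algorithms that settle at a fixed point, and ME escapes it by settling on a cycle. However large the learning rates are, the rescaled iterates converge to a minimizer.

Section 2 describes the update and separates scale from direction. Section 3 proves convergence to a two-cycle. Section 4 studies the stability and speed of the cycles, and Section 5 gives the global rate. Section 6 works out an example and Section 7 concludes.

## 2 Preliminaries

We write $h.u$ for the entrywise product, $h^{(i)}$ for the iterates, and a superscript $+$ for the next iterate. The notation $a\lesssim b$ means $a\le cb$ for a constant $c>0$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

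### 2.1 The ME update

The β-divergence is determined by $d_\beta(x|x)=0$ and $\partial_y d_\beta(x|y)=y^{\beta-2}(y-x)$. For $\beta\in[1,2]$ its second derivative $(\beta-1)y^{\beta-2}+(2-\beta)xy^{\beta-3}$ is positive. The gradient of $C$ is $\nabla_kC=A_k-B_k$, where

$$A_k(h)=\sum_f w_{fk}[Wh]_f^{\beta-1},\qquad B_k(h)=\sum_f w_{fk}v_f[Wh]_f^{\beta-2}.$$

Put $\rho_k=B_k/A_k$ and $\lambda_{fk}=w_{fk}h_k/[Wh]_f$. The MM update is $h_k^+=h_k\rho_k$. It minimizes the auxiliary function

$$G(h.u\,|\,h)=\sum_{f,k}\lambda_{fk}\,d_\beta\big(v_f\,|\,[Wh]_f\,u_k\big),$$

which majorizes $C(h.u)$ by Jensen's inequality. Integrating $\partial G/\partial u_k=h_kA_ku_k^{\beta-2}(u_k-\rho_k)$ gives

$$G(h.u\,|\,h)-C(h)=\sum_k h_kA_k\,\ell(u_k)\big(S(u_k)-\rho_k\big), \tag{2}$$

where $\ell(u)=\int_1^ux^{\beta-2}dx$ and

$$S(u)=\frac1{\ell(u)}\int_1^ux^{\beta-1}dx=\int_0^1\big(1-a+au^{\beta-1}\big)^{1/(\beta-1)}da. \tag{3}$$

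For $\beta=1$ the last integrand is $u^a$. Thus $S(u)$ is a Stolarsky (1975) mean of $1$ and $u$. As an average of power means with exponent in $[0,1]$, it is increasing and concave. Moreover $S(u)=uS(1/u)$ and $S(0)=(\beta-1)/\beta$.

Let $\varphi$ be the inverse of $S$, extended by zero below $S(0)$. It is convex, hence locally Lipschitz. By (2), ME multiplies $h_k$ by $\varphi(\rho_k)$. For instance, $\varphi(\rho)=\max(2\rho-1,0)$ when $\beta=2$. Because $\varphi$ can vanish when $\beta>1$, we allow a floor $\varepsilon\in[0,1)$ and study

$$h^+_k=T(h)_k=h_k\,\varphi_\varepsilon(\rho_k(h)),\qquad \varphi_\varepsilon=\max(\varphi,\varepsilon). \tag{4}$$

The choice $\varepsilon=0$ is the original ME update. By (2), $C(h^+)\le C(h)$ for every $\varepsilon$.

An initialization is *admissible* if all the iterates are positive. Every positive initialization is admissible when $\beta=1$ or $\varepsilon>0$.

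### 2.2 Conjugate learning rates

Let $\bar\tau=\beta/(\beta-1)\in[2,\infty]$ and $\psi(x)=\log\varphi(e^x)$. For $0<\tau<\bar\tau$ define

$$\tau^\circ=\tau\,\varphi(1/\tau),\qquad \eta(\tau)=\psi'(-\log\tau),\qquad P(\tau)=\eta(\tau)+\eta(\tau^\circ).$$

The map $\tau\mapsto\tau^\circ$ is ME for the scalar problem $v=W=1$. It exchanges the two points at which $d_\beta(1|\cdot)$ takes a given value. For $\beta=2$ we have $\tau^\circ=2-\tau$ and $\eta=2/(2-\tau)$.

**Lemma 1.** *The function $\mu=1/\eta$ decreases from $1$ to $0$ on $(0,\bar\tau)$, and*

$$\mu(\tau)+\mu(\tau^\circ)=1,\qquad 0<-\frac{d\mu}{d\log\tau}\le1-\mu .$$

*Consequently $P(\tau)=\eta(\tau)\eta(\tau^\circ)=1/(\mu(1-\mu))\ge4$, with equality only at $\tau=1$, and $P\to\infty$ at both ends of the interval.*

*Proof.* The inverse of $\psi$ is $m(z)=\log S(e^z)$. With $z=\log(\tau^\circ/\tau)$ we have $m(z)=-\log\tau$, $\mu(\tau)=m'(z)$ and $\mu(\tau^\circ)=m'(-z)$. Differentiating $m(z)-m(-z)=z$ gives the first identity.

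The last integrand in (3) is strictly log-convex in $z$ when $\beta>1$, and equals $e^{az}$ when $\beta=1$. In both cases $m''>0$. Concavity of $S$ reads $m''\le m'(1-m')$. The inequalities follow because $d\mu/d\log\tau=-m''/m'$.

Finally, $S(e^z)\ge(1-e^z)/|z|$ for $z<0$. Hence $m(z)/z\to0$ and, by convexity, $m'(z)\to0$ as $z\to-\infty$. The other limit follows by symmetry. ∎

### 2.3 Scale and direction

For $h\ge0$, $h\ne0$, set

$$\tau(h)=\frac{\sum_f[Wh]_f^\beta}{\sum_fv_f[Wh]_f^{\beta-1}},\qquad p=\frac h{\tau(h)} .$$

We call $p$ *normalized*. The normalized vectors form a compact set. To each of them we attach

$$y=Wp,\qquad Q=\sum_fy_f^\beta,\qquad \omega_f=\frac{y_f^\beta}Q,\qquad \tilde\omega_f=\frac{v_fy_f^{\beta-1}}Q,$$

$$r_k=\rho_k(p),\qquad \pi_k=\frac{p_kA_k(p)}Q,\qquad \sigma^2=\sum_k\pi_k(r_k-1)^2 .$$

Both $\omega$ and $\tilde\omega$ are probability vectors, with $\sum_f\omega_f\lambda_{fk}=\pi_k$ and $\sum_f\tilde\omega_f\lambda_{fk}=\pi_kr_k$. Therefore

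$$\sum_k\pi_k=\sum_k\pi_kr_k=1,\qquad \rho_k(\tau p)=\frac{r_k}\tau,\qquad C(\tau p)=C(p)+Q\,d_\beta(1|\tau). \tag{5}$$

The last identity follows by differentiating in $\tau$. It shows that $p$ is the best point on the ray through $h$. In particular, minimizers of $C$ are normalized.

When $\tau<\bar\tau$, write the multipliers in (4) as $\varphi(1/\tau)(1+\xi_k)$. The update becomes

$$\tau^+=\kappa\,\tau^\circ,\qquad p^+=p.(1+\xi)/\kappa,\qquad\text{where }\kappa=\tau\big(p.(1+\xi)\big). \tag{6}$$

When the floor is inactive, $\xi_k=\eta(\tau)(r_k-1)$ to first order. Thus $\eta(\tau)$ is the learning rate applied to the direction $p$, in units where MM has rate one.

**Lemma 2.** *Let $p$ be normalized, $1+\xi\ge0$, and $\chi=\max_f|\sum_k\lambda_{fk}\xi_k|\le1/2$. Then, with absolute constants,*

$$C(p.(1+\xi))=C(p)-Q\sum_k\pi_k(r_k-1)\xi_k+O(Q\chi^2),$$

$$\log\tau(p.(1+\xi))=\sum_k\pi_k\xi_k-(\beta-1)\sum_k\pi_k(r_k-1)\xi_k+O(\chi^2).$$

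*Proof.* Each $y_f$ is multiplied by $1+x_f$, where $x_f=\sum_k\lambda_{fk}\xi_k$. The criterion changes by $Q\sum_f\int_1^{1+x_f}(\omega_fu^{\beta-1}-\tilde\omega_fu^{\beta-2})\,du$. The new scale is $\sum_f\omega_f(1+x_f)^\beta/\sum_f\tilde\omega_f(1+x_f)^{\beta-1}$. Expand both expressions to first order. ∎

For a minimizer $h^\star$ with support $I$, we mark the attached quantities by a star and define

$$\Phi(p)=\sum_{k\in I}\pi_k^\star\log\frac{h_k^\star}{p_k},\qquad \Gamma=\frac{\langle\nabla C(p),p-h^\star\rangle}{Q^\star}=\sum_{k\in I}\pi_k^\star\frac{A_k(p)}{A_k^\star}(r_k-1). \tag{7}$$

The last equality uses $\langle\nabla C(p),p\rangle=0$. Optimality of $h^\star$ and (6) give, respectively,

$$Q^\star\Gamma\ge\langle\nabla C(p)-\nabla C(h^\star),p-h^\star\rangle,\qquad \Phi(p^+)-\Phi(p)=\log\kappa-\sum_{k\in I}\pi_k^\star\log(1+\xi_k). \tag{8}$$

## 3 Convergence to a two-cycle

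The following result requires no assumption on the rank of $W$ and no strict complementarity.

**Theorem 1.** *For every admissible initialization there are a global minimizer $h^\star$ of (1) and a number $t\in(0,\bar\tau)$ such that*

$$p^{(i)}\to h^\star,\qquad h^{(2i)}\to t\,h^\star,\qquad h^{(2i+1)}\to t^\circ h^\star .$$

*In particular, $C(h^{(i)})\to C(h^\star)+Q^\star d_\beta(1|t)$.*

*Proof.* Constants here may depend on the problem, on $\varepsilon$ and on the initialization. Let $u_k=\varphi_\varepsilon(\rho_k)$ and $\bar u=\sum_k\pi_ku_k$.

*Compactness.* The iterates are bounded because $C$ is coercive. They also stay away from the origin:

- If $\beta=1$, then $C(h)\to\infty$ as $h\to0$.
- If $\varepsilon>0$, a step reduces $\|h\|_1$ by at most the factor $\varepsilon$. It does not reduce it at all when $h$ is small, since then all $\rho_k\ge1$.
- If $\beta>1$ and $\varepsilon=0$, admissibility gives $1/\tau=\sum_k\pi_k\rho_k>S(0)$. Then $d_\beta(1|\tau)<d_\beta(1|0)$, so $C(h^{(0)})<C(0)$ by (5).

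It follows that $\tau\asymp1$, $h_k\asymp\pi_k\asymp\lambda_{fk}$, $u_k\lesssim1$ and $\bar u\asymp\|h^+\|_1\asymp1$.

*Decrease of the criterion.* Put $e_k=S(u_k)-\rho_k\in[0,1]$ and $\bar e=\sum_k\pi_ke_k$. Since $e_k=0$ unless $u_k=\varepsilon>0$, Eq. (2) gives $C(h)-G(h^+|h)\gtrsim\bar e$. The divergence is strongly convex on bounded intervals, so the gap in Jensen's inequality satisfies

$$G(h^+|h)-C(h^+)\gtrsim\sum_{f,k,j}\lambda_{fk}\lambda_{fj}(u_k-u_j)^2\gtrsim\sum_k\pi_k(u_k-\bar u)^2 .$$

By concavity, $|S(u)-S(\bar u)|\le|u-\bar u|\,S(\bar u)/\bar u$. Hence

$$\frac{\sigma^2}{\tau^2}+\Big(\frac1\tau-S(\bar u)\Big)^2=\sum_k\pi_k\big(\rho_k-S(\bar u)\big)^2\lesssim C(h)-C(h^+).$$

Summing over the iterations yields

$$\sum_i(\sigma_i^2+\bar e_i)<\infty. \tag{9}$$

We also obtain $h^+-\bar uh\to0$ and $1/\tau-S(\bar u)\to0$. Therefore $p^+-p\to0$, the scales eventually remain in a compact subset of $(0,\bar\tau)$, and $\tau^+-\tau^\circ\to0$.

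*Limit of the scale.* By (9), each cluster point of $p^{(i)}$ satisfies $p_k\nabla_kC(p)=0$ for all $k$. It thus minimizes $C$ on the face of the orthant given by its support. By strict convexity, each face yields only one value of $Wp$. The bounded sequence $y^{(i)}$ has finitely many cluster points and vanishing increments, so it converges.

Consequently $Q$, $C(p)$ and each $r_k$ converge. Denote the last limits by $r_k^\star$. By (5), $d_\beta(1|\tau_i)$ converges too. Together with $\tau^+-\tau^\circ\to0$, this gives $\tau_{2i}\to t$ and $\tau_{2i+1}\to t^\circ$ for some $t$. Since $\bar u\ge\varepsilon$, both $t^\circ/t$ and $t/t^\circ$ are at least $\varepsilon$.

*Optimality.* The ratio $h_k^{(i+2)}/h_k^{(i)}$ tends to $R_t(r_k^\star)$, where

$$R_t(r)=\varphi_\varepsilon(r/t)\,\varphi_\varepsilon(r/t^\circ).$$

We have $R_t(1)=1$. Both factors are nondecreasing, and at least one is strictly increasing near $r=1$. Hence $R_t(r)-1$ has the sign of $r-1$. The iterates are positive and bounded, so $r_k^\star\le1$ for every $k$. Each cluster point of $p^{(i)}$ therefore satisfies the Karush-Kuhn-Tucker conditions and is a global minimizer.

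*Limit of the direction.* Fix a cluster point $h^\star$, with support $I$. We have $u_k=\varphi(r_k/\tau+e_k)$, where $\varphi$ is smooth near $1/t$ and $1/t^\circ$ and bounded on bounded sets. For large $i$ this gives

$$\xi_k=\eta(r_k-1)+O\big((r_k-1)^2+e_k\big)\quad\text{for all }k.$$

Then $\chi\lesssim\sigma+\bar e$, and Lemma 2 with (5) gives $\log\kappa=O(\sigma^2+\bar e)$.

Suppose that $p_k\ge h_k^\star/2$ on $I$. Then $|r_k-1|\lesssim\sigma$ and $e_k\lesssim\bar e$ on $I$. Also $A_k(p)/A_k^\star=1+O(\|y-y^\star\|)$, and $\Gamma\gtrsim\|y-y^\star\|^2$ by (8). From (7),

$$\sum_{k\in I}\pi_k^\star(r_k-1)\ \ge\ c\|y-y^\star\|^2-c'\|y-y^\star\|\,\sigma\ \ge\ -c''\sigma^2 .$$

So by (8), whenever $i$ is large and $p_k\ge h_k^\star/2$ on $I$,

$$\Phi(p^+)\le\Phi(p)+O(\sigma^2+\bar e). \tag{10}$$

Now consider the weighted Kullback-Leibler (KL) divergence

$$\mathcal K(p)=\frac1{Q^\star}\sum_kA_k^\star\,d_1(h_k^\star|p_k)=\Phi(p)+\frac1{Q^\star}\sum_f(y_f^\star)^{\beta-1}(y_f-y_f^\star).$$

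Its last term tends to zero along the iterates. Take $\gamma>0$ so small that $\mathcal K(p)\le\gamma$ implies $p_k\ge h_k^\star/2$ on $I$. Choose a large $i_0$ such that each of the following is at most $\gamma/3$: the value $\Phi(p^{(i_0)})$, the sum from $i_0$ onward of the error bounds in (10), and the last term of $\mathcal K(p^{(i)})$ for all $i\ge i_0$. By induction, $\mathcal K(p^{(i)})\le\gamma$ for all $i\ge i_0$. Since $\gamma$ is arbitrarily small, $p^{(i)}\to h^\star$. ∎

**Connections with other works.** The closest precedent is in multidimensional scaling. The relaxed update of de Leeuw and Heiser (1980) reflects through the minimizer of a quadratic majorizer, and it is known that it can oscillate between two multiples of a solution (de Leeuw, 2006). The potential $\Phi$ is the classical one for the EM algorithm (Csiszár and Tusnády, 1984). Here it need not decrease, and its increases are controlled by the gap in Jensen's inequality.

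## 4 Stability and speed of the cycles

In this section the problem is *nondegenerate*: the minimizer $h^\star$ is unique, and $r_k^\star<1$ outside its support $I$. Define

$$M_{kj}(h)=-h_j\frac{\partial\log\rho_k}{\partial h_j}=\sum_f w_{fk}\left[(\beta-1)\frac{[Wh]_f^{\beta-1}}{A_k}+(2-\beta)\frac{v_f[Wh]_f^{\beta-2}}{B_k}\right]\lambda_{fj}.$$

This matrix is stochastic, constant along rays, and positive in the columns where $h_j>0$. At $h^\star$, for $k,j\in I$,

$$\pi_k^\star M_{kj}=\sum_f\big[(\beta-1)\omega^\star_f+(2-\beta)\tilde\omega^\star_f\big]\lambda_{fk}^\star\lambda_{fj}^\star .$$

Uniqueness of $h^\star$ makes the columns of $W$ indexed by $I$ independent, so the right side is positive definite. By the Perron-Frobenius theorem, the block $M_{II}$ has eigenvalues $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_n>0$. Put

$$\Lambda(t)=\max\Big\{\max_{j\ge2}\big|1-P(t)\alpha_j(1-\alpha_j)\big|,\ \max_{k\notin I}R_t(r_k^\star)\Big\},\qquad P_{\max}=\frac2{\max_{j\ge2}\alpha_j(1-\alpha_j)}\in[8,\infty],$$

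with empty maxima equal to zero. We call the cycle $\{th^\star,t^\circ h^\star\}$ *free* if $\varepsilon<\min(t/t^\circ,t^\circ/t)$. This always holds when $\varepsilon=0$ or $t=1$. For a free cycle, $\Lambda(t)<1$ exactly when $P(t)<P_{\max}$.

**Theorem 2.** *Assume that the problem is nondegenerate.*

*(a) Consider a free cycle with $P(t)<P_{\max}$. Every admissible sequence that tends to it satisfies $\limsup_i\|p^{(i)}-h^\star\|^{1/i}\le\Lambda(t)^{1/2}$. The cycle is stable: as an admissible initialization tends to $th^\star$, its limit scale tends to $t$.*

*(b) Outside a Lebesgue-null set of admissible initializations, the limit scale satisfies $t\ne1$. Thus the iterates do not converge, $\lim C(h^{(i)})>\min C$, and $P(t)>4$.*

*(c) Outside a null set of admissible initializations, a free limit cycle satisfies $P(t)\le P_{\max}$.*

*Proof.* *Linearization.* Formula (4) defines $T$ on a neighborhood of $th^\star$ in $\mathbb R^K$. If the cycle is free, $T$ is strictly differentiable at $th^\star$, meaning that $T$ minus its linearization has an arbitrarily small Lipschitz constant near this point. Indeed, the coordinates in $I$ are smooth. Each other coordinate is the product of a Lipschitz function with $h_k$, which vanishes at $th^\star$.

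The Jacobian is block triangular. Its block on $I$ acts on the relative perturbations $dh_k/h_k$ as $\mathrm{Id}-\eta(t)M_{II}$. Its other block is diagonal, with entries $\varphi_\varepsilon(r_k^\star/t)$. So the Jacobian $J$ of $U=T\circ T$ at $th^\star$ has the eigenvalues $R_t(r_k^\star)$ for $k\notin I$ and, by Lemma 1,

$$\big(1-\eta(t)\alpha_j\big)\big(1-\eta(t^\circ)\alpha_j\big)=1-P(t)\,\alpha_j(1-\alpha_j). \tag{11}$$

For $j=1$ this equals $1$, with eigenvector $h^\star$.

*Proof of (a).* Write $h=sh^\star+x$, with $x$ in the invariant subspace of $J$ complementary to $h^\star$. Since $U$ fixes $sh^\star$ for $s$ near $t$, we have $U(h)=sh^\star+Jx+o(\|x\|)$ as $h\to th^\star$. For any $b\in(\Lambda(t),1)$, a suitable norm and neighborhood therefore give $\|x^{++}\|\le b\|x\|$ and $|s^{++}-s|\le\|x\|$ over two steps. This proves stability. It also shows that every $U$-orbit converging to $th^\star$ does so at the rate $O(b^i)$, which gives (a).

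*Preimages of null sets.* Let $L$ be the set of coordinates at which the floor is inactive. If $\varepsilon=0$, only $L=\{1,\dots,K\}$ occurs for admissible iterates. For each $L$, the corresponding formula for $T$ is analytic on $\{h>0:\rho_k>S(0)\text{ for }k\in L\}$. This open set is connected, because it is stable under shrinking $h$ and contains all small positive vectors.

In logarithmic coordinates the Jacobian of this formula is $\mathrm{Id}-NM$, where $N$ is diagonal with entries $\eta(1/\rho_k)$ on $L$ and zero elsewhere. Shrink $h$ along a ray, so that $M$ is fixed and the nonzero entries of $N$ decrease to $1$.

- If $L$ is a proper subset, the limit of $NM$ has spectral radius below one.
- Otherwise $NM$ has exactly one eigenvalue near one. This is its Perron root, which exceeds one because all row sums do.

In both cases the Jacobian determinant is not identically zero, so by analyticity it vanishes only on a null set. Hence the admissible initializations whose orbit meets a given null set form a null set.

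*A cone argument.* Suppose $J$ has no eigenvalue of modulus $b$ and at least one of larger modulus. Split $\mathbb R^K=E_>\oplus E_<$ accordingly, with adapted norms. On a small ball $V$ about $th^\star$, strict differentiability has the following consequence. If the difference $z$ of two points satisfies $\|z_>\|\ge\|z_<\|$, then so does the difference of their images under $U$, and $\|z_>\|$ is multiplied by at least a fixed $b'>b$.

Let $X$ be a set of points whose $U$-orbits stay in $V$ and have pairwise distances $O(b^i)$. Distinct points of $X$ must then satisfy $\|z_>\|<\|z_<\|$. So $X$ lies in a Lipschitz graph over $E_<$ and is null.

*Proof of (b) and (c).* For (b), take $t=1$. As $P(1)=4<P_{\max}$, we may choose $b\in(\Lambda(1),1)$. Let $X$ consist of the points whose orbits stay in $V$ and converge to $h^\star$. It is null by the proof of (a) and the cone argument. Every orbit with limit scale $1$ meets $X$, so the corresponding initializations form a null set.

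For (c), if $P(t)>P_{\max}$ then (11) gives an eigenvalue below $-1$. Take $b$ slightly above one, and let $X$ consist of all points whose orbits stay in $V$. Countably many such balls cover the points $th^\star$ in question. Every orbit converging to one of these points meets one of the corresponding null sets. ∎

**Comparison with overrelaxation.** Any smooth rule $h_k^+=h_k\phi(\rho_k)$ with $\phi(1)=1$ has the eigenvalues $1-\phi'(1)\alpha_j$ at $h^\star$. The scale eigenvalue $\alpha_1=1$ forces $\phi'(1)\le2$ for stability. This applies to the mixture of Févotte and Idier, which gives weight $\theta<1$ to ME and has $\phi'(1)=1+\theta$.

On a cycle the scale direction is neutral, and by (11) slow components see the mean learning rate $P/2$. With $\varepsilon=0$, every mean rate in $(2,4)$ is stable on every nondegenerate problem. The coordinates outside $I$ gain at least as much, since concavity of $\psi$ gives $R_t(r)\le r^{P(t)}$.

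Much larger rates are stable when $\alpha_2$ is small. If $h^\star>0$ and $\alpha_2\le1/2$, the cycle with $P=2/[\alpha_2(1-\alpha_2)+\alpha_n(1-\alpha_n)]$ has

$$\Lambda\le\frac{\alpha_2-\alpha_n}{\alpha_2+\alpha_n},$$

against $(1-\alpha_n)^2$ for two MM steps. The condition number $1/\alpha_n$ is replaced by $\alpha_2/\alpha_n$.

**Connections with other works.** Mixing long and short steps is a classical way to accelerate gradient methods (Young, 1953; Altschuler and Parrilo, 2025). ME produces such a schedule from a fixed rule. The null-set argument adapts the one used by Lee et al. (2016) for saddle points. Part (c) is akin to the edge of stability described by Cohen et al. (2021).

## 5 A global rate for nearly collinear dictionaries

We now show that the gain can be had from any initial direction and from the first iterations. Following Birkhoff (1957), we measure collinearity by cross ratios:

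$$\Delta=\max_{f,f',k,j}\frac{w_{fk}w_{f'j}}{w_{fj}w_{f'k}}-1 .$$

Let $\Delta_v\ge\Delta$ be the same quantity for the matrix $[W\ v]$, and put $\delta=\Delta\min(1,\Delta_v)$. Then $\delta\le\Delta$ for all data, and $\delta=\Delta^2$ when $v$ lies in the cone generated by the columns of $W$. All constants in this section are absolute.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Let $\varepsilon=0$, and let $h^{(0)}>0$ have scale $\tau_0<\bar\tau$ with $P_0=P(\tau_0)\le c_0/\delta$. Then $h^{(0)}$ is admissible, $P_0/2\le P(\tau_i)\le2P_0$ for all $i$, the sequence $C(p^{(i)})$ is nonincreasing, and for $i\ge1$*

$$C(p^{(i)})-\min C\ \lesssim\ Q^\star\,\frac{1+\log(1/\min_k\pi_k^{(0)})}{P_0\,i}. \tag{12}$$

*Proof.* Since $P_0\ge4$, we may assume that $\delta$ is small. Then $\Delta\le1$ and $\Delta^2\le\delta$. Fix a minimizer $h^\star$ and put $g=(C(p)-C(h^\star))/Q^\star$.

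*Uniform bounds.* For normalized $p$, define $\zeta_{fk}$ by $w_{fk}=(1+\zeta_{fk})\,y_fA_k(p)/Q$, so that $\lambda_{fk}=\pi_k(1+\zeta_{fk})$. As $f$ varies, the numbers $1+\zeta_{fk}$ lie within a factor $1+\Delta$ of one another and have $\omega$-mean one. The numbers $\tilde\omega_f/\omega_f=v_f/y_f$ have the same property with $\Delta_v$. Since $r_k-1=\sum_f\tilde\omega_f\zeta_{fk}=\sum_f(\tilde\omega_f-\omega_f)\zeta_{fk}$, we get

$$|\zeta_{fk}|\le\Delta,\qquad|r_k-1|\le\delta. \tag{13}$$

The ratios $x_f=y_f/y_f^\star$ lie within a factor two of one another, and $\sum_f\omega_f^\star x_f^\beta=\sum_f\tilde\omega_f^\star x_f^{\beta-1}$. They therefore belong to $[1/4,4]$. Hence $Q\asymp Q^\star$ and $A_k(p)\asymp A_k^\star$. Convexity and (7) now give $g\le\Gamma\lesssim\delta$.

*Descent of the direction.* Assume inductively that $P(\tau)\le2P_0$, so that $\eta\delta\le2c_0$. By Lemma 1, $\mu$ is 1-Lipschitz in $\log\tau$ and tends to zero at $\bar\tau$. Thus $\log(\bar\tau/\tau)\ge1/\eta$, and $|\psi''|\le(\psi')^2\le4\eta^2$ within distance $1/(2\eta)$ of $-\log\tau$. For small $c_0$, all multipliers are therefore positive, and

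$$\xi_k\ \text{ and }\ \log(1+\xi_k)\ \text{ both equal }\ \eta(r_k-1)+O\big(\eta^2(r_k-1)^2\big). \tag{14}$$

It follows that $\bar\xi=\sum_k\pi_k\xi_k=O(\eta^2\sigma^2)$ and $\chi\lesssim\sum_k\pi_k|\xi_k|\lesssim\eta\sigma$. Lemma 2 gives $|\log\kappa|\lesssim\eta^2\sigma^2$.

Next apply Lemma 2 to the centered perturbation $(\xi-\bar\xi)/(1+\bar\xi)$, which leads to the same ray. Its $\pi$-mean is zero, so by (13) its value of $\chi$ is $O(\Delta\eta\sigma)$. As $p^+$ is the best point on that ray,

$$C(p^+)\le C(p)-Q\eta\sigma^2\big(1-O(\eta\delta)\big),\qquad\text{and so}\qquad\eta\sigma^2\lesssim g-g^+. \tag{15}$$

*Persistence of the oscillation.* Recall that $\tau^+=\kappa\tau^\circ$. We have $\eta(\tau^\circ)|\log\kappa|\lesssim P\eta\delta^2\lesssim c_0^2$. By Lemma 1, it follows that $\tau^+<\bar\tau$ and $\eta(\tau^+)\ge\eta(\tau^\circ)/2$.

The function $\log(1-\mu)$ is also 1-Lipschitz in $\log\tau$. Between $\tau^\circ$ and $\tau^+$ we therefore have $1-\mu\lesssim1-\mu(\tau^\circ)=1/\eta(\tau)$. The derivative of $1/P=\mu(1-\mu)$ in $\log\tau$ is at most $1-\mu$ in absolute value. Since $P(\tau^\circ)=P(\tau)$,

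$$\left|\frac1{P(\tau^+)}-\frac1{P(\tau)}\right|\lesssim\frac{|\log\kappa|}{\eta}\lesssim\eta\sigma^2\lesssim g-g^+ .$$

These bounds telescope to $O(g_0)=O(\delta)=O(c_0/P_0)$. For small $c_0$ this closes the induction and gives $P_0/2\le P(\tau_i)\le2P_0$. It also gives $\eta_i+\eta_{i+1}\ge P_0/4$.

*The gradient on the optimal support.* Let $D_f=d_\beta'(v_f|y_f)-d_\beta'(v_f|y_f^\star)$. By (8), $\sum_fD_f(y_f-y_f^\star)\le Q^\star\Gamma$. By the mean value theorem, $0\le(y_f^\star)^2D_f/(y_f-y_f^\star)\lesssim Q^\star(\omega_f^\star+\tilde\omega_f^\star)$ whenever $y_f\ne y_f^\star$. The Cauchy-Schwarz inequality yields

$$\sum_fy_f^\star|D_f|\lesssim Q^\star\sqrt\Gamma .$$

Also $\sum_fy_f^\star D_f=\langle\nabla C(p),h^\star\rangle=-Q^\star\Gamma$. For $k\in I$ we have $\nabla_kC(h^\star)=0$, so

$$A_k(p)(1-r_k)=\sum_fw_{fk}D_f=\frac{A_k^\star}{Q^\star}\sum_f(1+\zeta_{fk}^\star)\,y_f^\star D_f .$$

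Hence $|r_k-1|\lesssim\Gamma+\Delta\sqrt\Gamma\lesssim\sqrt{\delta\Gamma}$ on $I$.

Both terms of $d'_\beta(v|y)=y^{\beta-1}-vy^{\beta-2}$ are nondecreasing in $y$, so $|y_f^{\beta-1}-(y_f^\star)^{\beta-1}|\le|D_f|$. Using $\sum_f\omega_f^\star\zeta^\star_{fk}=0$, we obtain

$$\frac{A_k(p)}{A_k^\star}=\sum_f\omega_f^\star(1+\zeta_{fk}^\star)x_f^{\beta-1}=\sum_f\omega_f^\star x_f^{\beta-1}+O(\Delta\sqrt\Gamma).$$

The leading term lies in $[1/4,4]$ and does not depend on $k$. The remainder contributes $O(\delta\Gamma)$ to (7). Therefore $\sum_{k\in I}\pi_k^\star(r_k-1)\gtrsim\Gamma$.

*Conclusion.* Insert these estimates, (14) and (15) into (8). For small $c_0$,

$$\Phi(p^+)-\Phi(p)\le-c\,\eta\Gamma+O(\eta^2\delta\Gamma)+O(\eta^2\sigma^2)\le-\tfrac c2\,\eta g+O\big(P_0(g-g^+)\big).$$

Moreover $\Phi(p)=\sum_{k\in I}\pi_k^\star\log(\pi_k^\star/\pi_k)+O(1)$, and this sum lies between $0$ and $\log(1/\min_k\pi_k)$. Since $P_0g_0\lesssim1$, summation gives

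$$\sum_{j\le i}\eta_jg_j\lesssim1+\log(1/\min_k\pi_k^{(0)}).$$

The $g_j$ are nonincreasing and $\sum_{j\le i}\eta_j\ge P_0i/8$. This proves (12). ∎

In the KL case, a very large initial scale secures learning rates of order at least $1/\delta$, without knowledge of $\delta$.

**Corollary 1.** *If $\beta=1$ and $\varepsilon=0$, then every positive initialization satisfies $\inf_iP(\tau_i)\gtrsim\min(\tau_0-\log\tau_0,\ 1/\delta)$.*

*Proof.* As $P\ge4$, we may assume $\delta\le1/2$. Put $E(\tau)=\tau-\log\tau$. From $S(e^z)=(e^z-1)/z$ one finds $\eta(\tau)=(\tau-\tau^\circ)/(1-\tau^\circ)$, so $P\sim\tau\sim E$ as $\tau\to\infty$. Both $P$ and $E$ are positive, continuous and invariant under $\tau\mapsto\tau^\circ$. Hence $P\asymp E$.

For $\beta=1$ the scale is linear in $h$, so $\tau^+=\tau\sum_k\pi_k\varphi(r_k/\tau)$. By (13) and the intermediate value theorem, $\tau^+=r\,(\tau/r)^\circ$ for some $r\in[1/2,3/2]$. Since $|d\log E/d\log\tau|\le2$, we get $E(\tau^+)\asymp E(\tau)$. So $P$ changes by a bounded factor at each step. At the first index, if any, where $P\le c_0/\delta$, we thus have $P\gtrsim\min(P_0,1/\delta)$. By Theorem 3, $P$ never falls below half of this value afterwards. ∎

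The corollary concerns the learning rates only. If the limit of $P$ is close to $P_{\max}$, one of the factors (11) is close to $-1$ and its component decays slowly.

**Connections with other works.** For $\beta=1$, MM is the Richardson-Lucy algorithm. Zhao (2022, Corollary 1) proves that its gap is at most $Q^\star\log(1/\min_k\pi_k^{(0)})/(i+1)$. When $\delta\le c_0/4$, rescaling the same initialization so that $P_0=c_0/\delta$ improves this bound by a factor of order $1/\delta$. Section 6 shows that MM itself admits no such improvement.

Overlap between components has been exploited before, by normalized updates with a tuned learning rate (Helmbold et al., 1997) and by reformulating the likelihood (Yu, 2010). Hien et al. (2024) accelerate β-NMF by extrapolation and prove subsequential convergence. In the present case the ME update is unchanged and the rate is set by the scale of the initialization. By Theorem 1, no admissible choice of that scale can prevent the rescaled iterates from converging.

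## 6 A worked example

Take $v=(1,1)^T$ and

$$W=\frac12\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix},\qquad0<a<1 .$$

Then $h^\star=(1,1)^T$ and $\alpha_2=\alpha:=a^2$, while $\delta\asymp\alpha$ for small $a$. Write $h=s(1+x,1-x)^T$. For both $\beta=1$ and $\beta=2$, MM gives

$$x^+=\frac{(1-\alpha)x}{1-\alpha x^2},\qquad\text{so that}\qquad|x_i|\ge(1-\alpha)^i|x_0| .$$

For $\beta=1$ the gap is $-\log(1-\alpha x^2)$. From $x_0=1/2$, the gap of MM at $i\approx1/\alpha$ is thus still of order $1/i$, whereas Theorem 3 gives $O(\alpha/i)$ for ME.

For $\beta=2$ the ME update is

$$s^+=\frac{2(1-\alpha x^2)}{1-\alpha^2x^2}-s,\qquad s^+x^+=\Big(\frac{2(1-\alpha)}{1-\alpha^2x^2}-s\Big)x .$$

Let $\alpha=0.01$ and $x_0=0.2$, and start at the scale $s_0=2\alpha$, for which (11) vanishes. The recursion gives the following values.

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $s_i$ | 0.02000 | 1.97921 | 0.02002 | 1.97998 | 0.02002 |
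| $x_i$ | 0.2 | 0.198 | $7.9\cdot10^{-3}$ | $7.8\cdot10^{-3}$ | $6.5\cdot10^{-6}$ |

The learning rates alternate between about $1.01$ and $100$. The criterion $C(h^{(i)})$ stalls near $0.96$, although its minimum is zero. Yet after four steps the direction has an accuracy for which MM needs more than $1000$.

## 7 Conclusions

For a fixed positive dictionary and $\beta\in[1,2]$, we have established the following properties of ME.

- Every admissible sequence approaches a two-cycle on the ray of a global minimizer. An implementation should therefore monitor and return $h/\tau(h)$.
- On nondegenerate problems the cycle is almost never a fixed point. Its mean learning rate then exceeds two, and the stability threshold $P_{\max}/2$ is at least four and can be arbitrarily large.
- For nearly collinear dictionaries, a suitable initial scale gives a global $O(1/i)$ bound with a constant proportional to $\delta$.

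Two questions remain open. The first is whether Theorem 2(b) holds without nondegeneracy. The second concerns the alternating algorithm for NMF, which our theorems do not cover. The scale oscillation exists there too. If $(W,H)$ is a positive stationary point and $t\in(0,\bar\tau)$, one ME sweep sends $(tW,H)$ to $(t^\circ W,(t/t^\circ)H)$, which is the same factorization once the columns of the dictionary are normalized. Alternating ME therefore has nonstationary fixed points, and it remains to determine when they attract.
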